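\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rema}[Thm]{Remark}
\newtheorem{Alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\agp}[1]{\langle #1\rangle}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Sim}{\operatorname{Reg}^{\mathrm{sim}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eq}[1]{Eq.~\eqref{#1}}

\title{Instance-Optimal Last Iterates in Best-of-Both-Worlds Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Graves--Lai constant $c^*$ describes the optimal regret of a stochastic linear bandit as the horizon tends to infinity. This paper shows that it also governs every single round. For $N$ actions in $\R^d$, bounded losses and a model with an intercept, we give an anytime algorithm whose sampling simple regret is at most $Cc^*\log N/t$ for every $t\ge1$ and every instance with a unique optimal action. The constant $C$ is universal, and there is no burn-in time and no additive term. The same algorithm has simple regret $\mathcal O(\sqrt{d\log N/t})$ on every stochastic instance, and pseudo-regret $\mathcal O(\sqrt{dT\log N})$ against adaptive adversaries. Lower bounds show that the order $c^*/t$ is optimal, that the factor $\log N$ is necessary for general action sets even without adversarial robustness, and that uniqueness cannot be dropped. The proof turns the inverse-square sampling rule of $1/2$-Tsallis-INF into an experimental design. It rests on a structural fact: solving the Graves--Lai program at any coarser accuracy costs at most $4c^*$.
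\end{abstract}

\section{Introduction}

The linear bandit is the basic model of sequential decisions in which one action gives information about the others. It contains the multi-armed bandit (MAB) and combinatorial problems such as online routing. With stochastic losses, the best possible regret over $T$ rounds is asymptotically proportional to $c^*\log T$, where the Graves--Lai constant $c^*$ is the value of an experimental design problem \citep{GL97,LS17}. This constant can be arbitrarily smaller than the inverse of the smallest gap $\Delta$, because a clearly bad action may be the cheapest way to compare two good ones. With adversarial losses, exponential weights has pseudo-regret $\mathcal O(\sqrt{dT\log N})$ for $N$ actions in $\R^d$ \citep{BCK12}. Best-of-both-worlds (BOBW) algorithms aim at both guarantees without being told the regime.

These guarantees concern a sum over rounds. They do not say how good the decision in one prescribed round is, which is what matters to the user served in that round. The expected gap of the action played in round $t$ is called the sampling simple regret. \citet{ZHZ25} proved that it is $\mathcal O(1/t)$ for the BOBW algorithm $1/2$-Tsallis-INF \citep{ZS21} in the MAB, with a constant of order $N^5\Delta^{-8}\log^4(2N)$. They asked for better dependence on the parameters and for guarantees beyond stochastic bandits. Since the derivative of $c^*\log t$ is $c^*/t$, their result leads to a more demanding question:
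\begin{quote}
\textit{Can a BOBW algorithm for linear bandits have sampling simple regret of order $c^*/t$ in every round?}
\end{quote}

There are two reasons for doubt. First, $c^*$ is the cost of verifying the optimal action for a learner who already knows the gaps and has unlimited time. At round $t$ the small gaps are unknown, and the optimal allocation may need far more than $t$ plays. Second, the rate $1/t$ allows only a bounded expected number of suboptimal plays each time $t$ doubles. This rules out rebuilding confidence intervals of level $1/t$ in each phase. Averaging a logarithmic regret bound does not help either, since it gives $\log t/t$.

\subsection{Contribution}

We answer the question positively up to a factor $\log N$, and show that this factor is necessary. One algorithm, with no knowledge of the instance or the horizon, satisfies
\[
\Sim_t\le C\min\left\{\frac{c^*\log N}{t},\ \sqrt{\frac{d\log N}{t}}\right\}\qquad\text{for all }t\ge1
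\]
in the stochastic regime, and $\Reg_T\le C\sqrt{dT\log N}$ in the adversarial regime (Theorem~\ref{thm:main}). To our knowledge, no every-round bound in terms of $c^*$ was known for linear bandits, even for algorithms designed only for stochastic losses. Summing over rounds gives $\Reg_T\le Cc^*\log N\log(eT)$ at every horizon, with no lower-order term.

The stochastic component of the algorithm has a stronger last-iterate property. The bound holds for the worst of its sampling distributions in any doubling window, and an unknown total corruption $\kappa$ adds only $\mathcal O(\kappa/t)$ (Theorem~\ref{thm:core}). Theorem~\ref{thm:lower} gives the lower bounds. It also shows that ties, which do not affect the rate in \citet{ZHZ25}, can force $\sqrt T$ regret on any algorithm that is instance-optimal in every round.

Two arguments remove the two doubts above. A matrix inequality shows that the Graves--Lai program at accuracy $\eps$ costs at most four times as much as at any finer accuracy. A multiscale argument shows that sampling by the inverse square of the estimated gaps corrects its own errors, so that no confidence level depending on $t$ is needed.

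\subsection{Related Works}

\paragraph{Instance optimality}
Asymptotically optimal algorithms for stochastic linear bandits were given by \citet{LS17}, \citet{TPRL20} and \citet{KLVS21}. Their guarantees in terms of $c^*$ are asymptotic or carry additional terms. \citet{WF23} study the time needed to reach the exact constant in general decision problems. Design programs in which the gaps are raised to a current accuracy appear in \citet{WKJ21}, and our program $c(\eps)$ is of that kind.

\paragraph{Best-of-both-worlds}
The subject began with \citet{BS12}. For linear bandits, \citet{LLWZZ21} combine a gap-dependent design with tests for adversarial behavior, and obtain a leading term of order $c^*\log^2T$. \citet{DWZ23} obtain $\mathcal O(d\log N\log T/\Delta)$ together with $\mathcal O(\sqrt{dT\log N})$. \citet{ZT26} combine the same adversarial rate with a stochastic bound of $c^*\log T$ type. These are bounds on cumulative regret. We follow \citet{LLWZZ21} in solving a design problem for estimated gaps and in keeping an adversarial algorithm in reserve.

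\paragraph{Last iterates}
\citet{LLWY24} prove high-probability every-round bounds of order $t^{-1/2}$, up to logarithms, for elimination algorithms. For $1/2$-Tsallis-INF, \citet{ZHZ25,ZHZ26} observe that the importance-weighted estimate of a gap fluctuates on the scale of the gap itself, and control it by Lyapunov functions. \citet{RH26} show that with two arms this estimate has a nondegenerate limit law on $(0,\infty)$. Our algorithm is built to reproduce this behavior in every direction of $\R^d$.

\paragraph{Organization}
Section~\ref{sec:prelim} defines the problem and the algorithms, and Section~\ref{sec:main} states the results. Section~\ref{sec:strategy} analyzes the stochastic component, Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:conclusion} concludes. The appendices contain the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Problem Setting and Notation}

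Let $\A\subset\R^d$ be a set of $N\ge2$ actions. Without loss of generality its affine hull is $\R^d$. In round $t$ the environment selects an affine function $\mu_t(a)=b_t+\agp{\theta_t,a}$ with $|\mu_t|\le1$ on $\A$. This choice may depend on the past and on the environment's own randomness. The learner draws an action $A_t$ and observes a loss $\ell_t\in[-1,1]$ with conditional mean $\mu_t(A_t)$. The pseudo-regret is
\[
\Reg_T:=\max_{a\in\A}\E\sum_{t=1}^T\bigl(\mu_t(A_t)-\mu_t(a)\bigr).
\]

In a \emph{stochastic instance}, each play of $a$ yields an independent sample from a fixed distribution with mean $\mu(a)=b+\agp{\theta,a}$. Fix a minimizer $a_*$ of $\mu$, and let $\Delta_a:=\mu(a)-\mu(a_*)\in[0,2]$ and $\Delta:=\min_{a\ne a_*}\Delta_a$. The sampling simple regret is $\Sim_t:=\E[\Delta_{A_t}]$.

\textbf{Notation}\quad
The letter $C$ denotes a universal positive constant that may change between occurrences. For weights $\xi\in[0,\infty)^\A$ and $z\in\R^d$, put $M_z(\xi):=\sum_a\xi_a(a-z)(a-z)^\top$. We write $\|u\|_{M^{-1}}^2=u^\top M^{-1}u$, and read a constraint $\|u\|_{M^{-1}}\le\sigma$ as $uu^\top\preceq\sigma^2M$. Such constraints for a spanning set of vectors force $M$ to be invertible. A distribution $p$ on $\A$ has mean $\bar p$ and covariance $\Sigma(p)=M_{\bar p}(p)$, and we set $\|u\|_p:=\|u\|_{\Sigma(p)^{-1}}$.

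\textbf{The complexity of an instance}\quad
For $\eps\ge0$, define
\begin{equation}\label{eq:c}
c(\eps):=\inf\Bigl\{\sum_a\xi_a(\Delta_a+\eps):\ \xi\ge0,\ \ \|a-a_*\|_{M_{a_*}(\xi)^{-1}}\le\Delta_a+\eps\ \text{ for all }a\Bigr\}.
\end{equation}
The infimum is attained when $\eps>0$. The Graves--Lai constant is $c^*:=c(0)$, which is finite exactly when $a_*$ is unique. In that case $2c^*$ is the constant of \citet{LS17} for the feature vectors $(1,a)$. In the MAB, where the actions are affinely independent, $c^*=\sum_{a\ne a_*}1/\Delta_a$. In general,
\begin{equation}\label{eq:cbounds}
\frac d{2+\eps}\le c(\eps)\le\frac d{\Delta+\eps},
\end{equation}
as shown in Appendix~\ref{app:facts}. Our bounds are stated through the rate
\[
\rho_t:=\inf_{\eps\ge0}\left\{\eps+\frac{c(\eps)\log N}t\right\}\le\min\left\{\frac{c^*\log N}t,\ 2\sqrt{\frac{d\log N}t}\right\}.
\]

\subsection{The Inverse-Square Policy}

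Let $C_0$ be a sufficiently large universal constant, and set
\[
v:=\frac1{C_0\log N},\qquad B:=\sqrt{d/v},\qquad n_0:=\lceil16B^2\rceil.
\]
In particular we require $v\le1/15$, so $n_0\le17B^2$. The first policy has its own clock $n$, which starts at $n_0$. Its actions, losses and all other quantities are indexed by this clock.

\begin{Alg}[Inverse-square design]\label{alg:core}
Set $S_{n_0}=0\in\R^d$. For $n=n_0,n_0+1,\ldots$:
\begin{enumerate}
\item Estimate the gaps by $D_n(a):=n^{-2}\bigl(\agp{S_n,a}-\min_{b\in\A}\agp{S_n,b}\bigr)$, and put $g_n(a):=\min\{D_n(a),2\}$.
\item Let $\eps_n$ be the least $\eps\ge0$ for which some distribution $p$ satisfies
\begin{equation}\label{eq:design}
\sum_ap_ag_n(a)\le\eps,\qquad \|a-b\|_p\le\sqrt{vn}\,\bigl(g_n(a)+g_n(b)+\eps\bigr)\quad\text{for all }a,b\in\A.
\end{equation}
Let $p_n$ be such a distribution, selected by a fixed measurable rule.
\item Play $A_n\sim p_n$, observe $\ell_n$, and set
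\[
\hat\theta_n:=\Sigma(p_n)^{-1}(A_n-\bar p_n)\,\ell_n,\qquad S_{n+1}:=S_n+(2n+1)\hat\theta_n.
\]
\end{enumerate}
\end{Alg}

The program in \eq{eq:design} is always feasible (Lemma~\ref{lem:basic}), and its minimum is attained by compactness. For fixed $\eps$ it is convex in $p$, because $\Sigma(p)$ is concave in the semidefinite order.

\subsection{The Robust Policy}

Algorithm~\ref{alg:core} can monitor its own regret through the observable quantity
\begin{equation}\label{eq:G}
G_{n_0}:=0,\qquad G_{n+1}:=G_n+\max_{a\in\A}\left\{\agp{\hat\theta_n,\bar p_n-a}-\frac{n^2}{2n+1}D_n(a)\right\}.
\end{equation}
When $G_n$ is too large, we use a \emph{fallback} policy: an anytime version of exponential weights with $\Reg_T\le CB\sqrt T$ in every environment (Lemma~\ref{lem:fallback}).

The \emph{interleaved policy} keeps one copy of Algorithm~\ref{alg:core} and one copy of the fallback. At its step $s=1,2,\ldots$, it advances Algorithm~\ref{alg:core} if the current value of $G$ is at most $B\sqrt s$, and advances the fallback otherwise. The unused copy stays frozen.

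\begin{Alg}[Robust inverse-square design]\label{alg:robust}
Draw $U\in(0,1)$ once, with density $2u$. In each round:
\begin{enumerate}
\item Play an action drawn from the distribution that the interleaved policy prescribes for its next step.
\item Toss an independent coin with success probability $U$. On success, pass the action and the loss to the interleaved policy, which completes its step. Otherwise discard them.
\end{enumerate}
\end{Alg}

The fallback has no last-iterate guarantee of its own. The random speed $U$ ensures that its bad steps are unlikely to fall on any prescribed round.

\section{Main Results}\label{sec:main}

We state the BOBW guarantee, then the bound for Algorithm~\ref{alg:core} on which it rests, and then the lower bounds.

\subsection{Simple-Regret Upper Bound}

\begin{Thm}\label{thm:main}
Algorithm~\ref{alg:robust} has the following properties.
\begin{enumerate}
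\item[(1)] In every stochastic instance, $\Sim_t\le C\rho_t$ for every $t\ge1$. In particular, if the optimal action is unique, then
\[
\Sim_t\le\frac{Cc^*\log N}t\qquad\text{for every }t\ge1.
\]
\item[(2)] In every environment, $\Reg_T\le C\sqrt{dT\log N}$ for every $T\ge1$.
\end{enumerate}
\end{Thm}

The proof is in Section~\ref{sec:proof}. For an illustration, take $0<\delta\le1$ and
\begin{equation}\label{eq:example}
\A=\{(\pm\delta,0),(\pm1,1)\},\qquad\mu^x(a)=xa_1+a_2/4.
\end{equation}
For $x=1/8$ the smallest gap is $\delta/4$, but $c^*\le64$ (Appendix~\ref{app:lower}). Theorem~\ref{thm:main} gives $\Sim_t\le C/t$ from the first round, uniformly in $\delta$. Any bound containing $1/\Delta$ diverges as $\delta\to0$.

\begin{Rema}[Models without an intercept]\label{rem:intercept}
Theorem~\ref{thm:main} applies in particular when $b_t=0$. If the learner knows this, the relevant constant $c_{\rm lin}$ of \citet{LS17} may be smaller than $2c^*$. It is zero for $\A=\{-1,1\}$, so no every-round bound can be proportional to it. Appendix~\ref{app:mono} shows that $c^*\le2c_{\rm lin}+2/\Delta$, so the correction is a single inverse gap. If the feature vectors lie in a hyperplane that misses the origin, as in the MAB and in combinatorial problems with actions of a fixed size, then the two models coincide.
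\end{Rema}

\subsection{Sampling-Distribution Upper Bound}

Say that an environment is \emph{$\kappa$-close} to a stochastic instance if, almost surely,
\[
\sum_t\max_{a,b\in\A}\agp{\theta_t-\theta,a-b}\le\kappa.
\]
The intercepts $b_t$ are unrestricted. The gaps and $\rho_t$ are those of the stochastic instance. Let $r_n:=\sum_ap_{n,a}\Delta_a$ be the expected gap under the sampling distribution $p_n$.

\begin{Thm}\label{thm:core}
In every environment that is $\kappa$-close to a stochastic instance, Algorithm~\ref{alg:core} satisfies
\[
\Bigl(\E\max_{m\le n\le2m}r_n^2\Bigr)^{1/2}\le C\left(\rho_m+\frac\kappa m\right)\qquad\text{for every }m\ge n_0.
\]
\end{Thm}

When Algorithm~\ref{alg:core} runs alone, round $t$ has clock $n_0+t-1\ge t$, so its expected gap is at most $C(\rho_t+\kappa/t)$. This statement involves no random time change, and the algorithm does not know $\kappa$.

\subsection{Lower Bounds}

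Call a stochastic instance \emph{binary} if its losses take values in $\{-1,1\}$.

\begin{Thm}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(1)] Suppose that an algorithm has $\Reg_T=\mathcal O(\sqrt T)$ uniformly over the binary instances on $\A$. On each binary instance with $|\mu|\le1/8$ and a unique optimal action, it has $\limsup_{t\to\infty}t\,\Sim_t\ge c^*/16$.
\item[(2)] For every $d\ge2$ there is a set $\A\subset\R^d$ with $\log N\ge4d$ such that every algorithm has
\[
\Sim_t\ge\frac{c^*\log N}{Ct}\qquad\text{at }t=d^2
\]
on some binary instance with a unique optimal action.
\item[(3)] For every $\Lambda\ge1$ there are arbitrarily large $T$ and a four-point set $\A\subset\R^2$, depending on $T$, with the following property. Suppose that an algorithm has $\Sim_t\le\Lambda c^*/t$ for all $t$ and all binary instances with a unique optimal action. Then it has $\Reg_T\ge\sqrt T/(C\Lambda)$ on a binary instance whose gaps are $0,0,\frac14,\frac14$.
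\end{enumerate}
\end{Thm}

The proof is in Appendix~\ref{app:lower}. Part (1) is the classical Graves--Lai argument, adapted to bounded losses. Part (2) shows that the factor $\log N$ in Theorem~\ref{thm:main} cannot be replaced by any $o(\log N)$. Part (3) shows that an instance-optimal algorithm cannot also guarantee, under ties, a $1/t$ rate whose constant depends only on $d$, $N$ and the positive gaps.

\section{Proof Strategy for the Sampling-Distribution Bound}\label{sec:strategy}

We derive Theorem~\ref{thm:core} from four lemmas, which are proved in Appendices~\ref{app:mono}--\ref{app:global}. We then compare the argument with the analysis of $1/2$-Tsallis-INF.

\subsection{Assembly of the proof}

The first lemma explains why an asymptotic constant can control finite times. It is not immediate: raising $\eps$ relaxes the constraints in \eq{eq:c}, but it also raises the price of nearly optimal actions by an unbounded factor.

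\begin{Lem}[Cost of a coarser accuracy]\label{lem:mono}
If $0\le\eps\le\eps'$, then $c(\eps')\le4c(\eps)$.
\end{Lem}

For $n\ge1$, define the deterministic scale
\[
e_n:=\inf_{\eps\ge0}\left\{\eps+\frac{c(\eps)}{vn}\right\}+\frac\kappa n\le C_0\rho_n+\frac\kappa n.
\]
The sequence $e_n$ is nonincreasing, and $ne_n$ is nondecreasing. Moreover,
\begin{equation}\label{eq:e}
e_{n_0}\ge\frac1{51},\qquad\qquad c(w)\le8vne_n\quad\text{for all }w\ge2e_n.
\end{equation}
The first bound holds because $vn_0\le17d$ and, by \eq{eq:cbounds}, $c(\eps)\ge d/3$ for $\eps\le1$. For the second, choose $\eps$ with $\eps+c(\eps)/(vn)\le2e_n$ and apply Lemma~\ref{lem:mono}.

Let $Z_n(a):=n^{-2}\agp{S_n,a-a_*}$, which estimates $\Delta_a$. For $L\ge1$, call the time $n$ \emph{$L$-good} if
\begin{equation}\label{eq:good}
\frac{\Delta_a}L-L^3e_n\le Z_n(a)\le L\Delta_a+L^3e_n\qquad\text{for all }a\in\A.
\end{equation}
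The condition weakens as $L$ grows. The time $n_0$ is $32$-good, by \eq{eq:e} and $Z_{n_0}=0$. The cube arises because underestimating the gaps by a factor $L$ multiplies the required exploration by $L^2$, while overestimating them multiplies its apparent price by $L$.

\begin{Lem}[Good times]\label{lem:good}
Let $n$ be $L$-good with $L\ge32$, and put $w=L^3e_n$. Then $D_n(a_*)\le w$, $r_n\le18Lw$, and
\[
\|\bar p_n-a_*\|_{p_n}\le35\sqrt{vn}\,w,\qquad\|a-a_*\|_{p_n}\le\sqrt{vn}\,\bigl(Z_n(a)+19w\bigr)\quad\text{for all }a.
\]
\end{Lem}

The last inequality says that the noise in $Z_n(a)$ is proportional to its current value, up to the offset $w$. The probability that the estimates deteriorate by another factor of two is therefore small at every level and at every time. Let $\F_n$ contain everything that precedes the draw of $A_n$, including the environment's choice for that step.

\begin{Lem}[One-stage contraction]\label{lem:stage}
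Let $s\ge n_0$ be a stopping time that is $L$-good, where $L\ge32$ is $\F_s$-measurable. There are a stopping time $\tau\in(s,32s]$ and an $\F_\tau$-measurable event, called success, such that:
\begin{enumerate}
\item[(1)] every $n\in[s,\tau]$ is $2L$-good;
\item[(2)] on success, $\tau=32s$ and $\tau$ is $L/2$-good;
\item[(3)] the probability of failure given $\F_s$ is at most $2^{-22}$.
\end{enumerate}
\end{Lem}

Thus $\log L$ is controlled by a random walk with a strong downward drift. Let $L_n$ be the least $L\ge32$ for which $n$ is $L$-good.

\begin{Lem}[Uniform moment]\label{lem:moment}
For every $m\ge n_0$, we have $\E\max_{m\le n\le2m}L_n^8\le C$.
\end{Lem}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
By Lemma~\ref{lem:good}, $r_n\le18L_n^4e_n\le18L_n^4e_m$ for $n\ge m$. Square this bound and apply Lemma~\ref{lem:moment}.
\end{proof}

\subsection{Comparison with \texorpdfstring{$1/2$}{1/2}-Tsallis-INF}

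In the MAB, $\|a-b\|_p^2=1/p_a+1/p_b$ for $a\ne b$. Taking $b$ to be the empirical leader in \eq{eq:design} gives $p_{n,a}\ge1/(vn(g_n(a)+\eps_n)^2)$. This is the form of the sampling probabilities of $1/2$-Tsallis-INF, which determines the negative branch of the Lyapunov function of \citet{ZHZ25}. Besides extending it to a design, we make two changes.

First, the offset $\eps_n$ is as small as the estimated instance permits. In $1/2$-Tsallis-INF it is at least of order $n^{-1/2}$. With such an offset, the two nearby actions in \eq{eq:example} would be treated alike until time $\delta^{-2}$.

Second, the observations receive linearly growing weights, a device familiar from stochastic gradient methods \citep{LSB12}. An old error then decays like $n^{-2}$, which is faster than $e_n$. This gives the strict contraction in Lemma~\ref{lem:stage}(2).

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

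For $T\le n_0$ both claims are immediate: $\Reg_T\le2T\le2\sqrt{n_0T}\le CB\sqrt T$, and $\Sim_T\le2\le102e_T$ by \eq{eq:e}. We therefore fix $T\ge n_0$. During the first $T$ steps of the interleaved policy, the clock of Algorithm~\ref{alg:core} is at most $2T$.

\begin{Lem}\label{lem:G}
In every environment, for all $a\in\A$ and $n\ge n_0$,
\[
0\le G_n-\sum_{j=n_0}^{n-1}\agp{\hat\theta_j,\bar p_j-a}\le nD_n(a)+\sum_{j=n_0}^{n-1}D_j(a),\qquad G_{n+1}-G_n\le40\sqrt{dvn}.
\]
\end{Lem}

\begin{proof}
Put $m_j=\min_b\agp{S_j,b}$ and $H_j=j^2D_j(a)=\agp{S_j,a}-m_j\ge0$. By \eq{eq:G},
\[
G_{j+1}-G_j=\agp{\hat\theta_j,\bar p_j}-\frac{m_{j+1}-m_j}{2j+1}=\agp{\hat\theta_j,\bar p_j-a}+\frac{H_{j+1}-H_j}{2j+1}.
\]
Since $H_{n_0}=0$, the last terms sum to $H_n/(2n-1)+\sum_{j=n_0}^{n-1}2H_j/(4j^2-1)$. This proves the first claim.

By Lemma~\ref{lem:basic}, $\agp{\hat\theta_n,\bar p_n-a}\le5vn(D_n(a)+2\eps_n)$ for every $a$. Also $5vn\le n/3\le n^2/(2n+1)$. Hence the maximum in \eq{eq:G} is at most $10vn\eps_n\le40\sqrt{dvn}$.
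\end{proof}

\textbf{Adversarial losses}\quad
Fix $a\in\A$, and consider the first $T$ steps of the interleaved policy in any environment. Algorithm~\ref{alg:core} is advanced only when $G\le B\sqrt T$. By Lemma~\ref{lem:G}, the final value of $G$ is at most $B\sqrt T+40\sqrt{2dvT}\le CB\sqrt T$. The choice between the two copies is predictable and $\hat\theta_n$ is unbiased. The same lemma therefore bounds the expected regret against $a$ on the steps of Algorithm~\ref{alg:core} by $CB\sqrt T$.

The fallback faces an adaptive environment for at most $T$ steps. Padding with zero losses makes this exactly $T$ steps without changing the regret. Hence the interleaved policy has expected regret at most $CB\sqrt T$ against $a$.

Now consider Algorithm~\ref{alg:robust}, and let $\chi_t\in\{0,1\}$ be its coin in round $t$. Given $U$, the retained rounds form an adaptive environment for the interleaved policy, since an environment can simulate the discarded rounds. Setting all losses after round $T$ to zero, we obtain
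\[
U\,\E\Bigl[\sum_{t\le T}\bigl(\mu_t(A_t)-\mu_t(a)\bigr)\Bigm|U\Bigr]=\E\Bigl[\sum_{t\le T}\chi_t\bigl(\mu_t(A_t)-\mu_t(a)\bigr)\Bigm|U\Bigr]\le CB\sqrt T.
\]
Since $\E[1/U]=2$, part (2) follows.

\textbf{Stochastic losses: reduction to a weighted sum}\quad
Here $\kappa=0$. We may generate in advance, and independently, an infinite run of Algorithm~\ref{alg:core}, an infinite run of the fallback, and $U$ together with the coins. The interleaved policy merges the two runs. Let $\tilde r_s$ be the expected gap of its step $s$. Round $T$ of Algorithm~\ref{alg:robust} uses the distribution of step $s$ with probability
\[
\int_0^12u\binom{T-1}{s-1}u^{s-1}(1-u)^{T-s}\,du=\frac{2s}{T(T+1)}.
\]
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{s=1}^Ts\,\tilde r_s\le CT^2e_T.
\end{equation}

\textbf{The size of $G$}\quad
Define
\[
R:=\sum_{n=n_0}^{2T}r_n,\qquad G^*:=\max_{n_0\le n\le2T}G_n\ge0,\qquad\Gamma:=\sum_{n=1}^{2T}e_n.
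\]
We claim that
\begin{equation}\label{eq:second}
\E[R^2]+\E[(G^*)^2]\le C\Gamma^2\le CBT^{3/2}e_T.
\end{equation}
Lemma~\ref{lem:G} with $a=a_*$ gives
\[
G^*\le R+\sum_nD_n(a_*)+\max_nnD_n(a_*)+\max_n\sum_{j=n_0}^{n-1}\agp{\hat\theta_j-\theta,\bar p_j-a_*},
\]
where $n$ ranges over $[n_0,2T]$. We bound each term with Lemmas~\ref{lem:good} and~\ref{lem:moment}.
\begin{itemize}
\item The first two terms have $L^2$ norm at most $C\Gamma$, by Minkowski's inequality.
\item For the third, split the range into windows $[m,2m]$ with $m=2^in_0\le2T$. Its $L^2$ norm is at most $C\sum_mme_m\le C\Gamma$, because $me_m\le2\sum_{m/2<j\le m}e_j$.
\item The fourth is the maximum of a martingale. By Doob's inequality and Lemma~\ref{lem:basic}, its second moment is at most $4\sum_j\E\|\bar p_j-a_*\|_{p_j}^2\le C\sum_jje_j^2\le C\Gamma^2$, because $je_j\le\Gamma$.
\end{itemize}
This proves the first inequality in \eq{eq:second}. For $n\le2T$, \eq{eq:cbounds} and the monotonicity of $e_n$ and $ne_n$ give
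\[
e_n\le\min\{2B/\sqrt n,\ 2Te_T/n\}\le2\sqrt{BTe_T}\;n^{-3/4}.
\]
Summing over $n$ proves the second.

\textbf{The cost of the fallback}\quad
Let $\sigma:=\min\{T,(G^*/B)^2\}$. Every step $s\le T$ that uses the fallback has $s\le\sigma$. So there are at most $\sigma$ such steps, and a step $s\le T$ that uses Algorithm~\ref{alg:core} with clock $n$ has $s\le n+\sigma$. Let $F(x)$ be the sum of the gaps in the first $\lfloor x\rfloor$ steps of the fallback. Then
\[
\sum_{s=1}^Ts\,\tilde r_s\le\sum_{n=n_0}^{2T}n\,\E[r_n]+\E[\sigma R]+\E[\sigma F(\sigma)].
\]
The first term is at most $C\sum_{n\le2T}ne_n\le CT^2e_T$. Since $\sigma\le\sqrt T\,G^*/B$, the second is at most $(\sqrt T/B)\,\E[G^*R]$. Since $\sigma$ is independent of the run of the fallback, the third is at most
\[
CB\,\E[\sigma^{3/2}]\le C(\sqrt T/B)\,\E[(G^*)^2].
\]
By \eq{eq:second}, the last two terms are at most $CT^2e_T$. This proves \eq{eq:goal}, and hence $\Sim_T\le Ce_T\le C\rho_T$. \qed

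\section{Concluding Remarks}\label{sec:conclusion}

In linear bandits with an intercept and a unique optimal action, the Graves--Lai rate can be attained in every round, together with the adversarial guarantee of exponential weights. The price is a factor $\log N$, which is necessary for general action sets.

Several questions remain. Unlike \citet{ZHZ25}, we design a new algorithm, and we do not know whether a follow-the-regularized-leader rule has the same guarantee. Our universal constants are large, and each round solves a design problem in $N$ variables. The proof uses bounded losses to keep an estimate from crossing several scales in one step, so unbounded noise needs a further idea. Finally, it would be interesting to determine the factor that replaces $\log N$ for a given action set.

\appendix

\section{Important Facts}\label{app:facts}

This appendix records two classical results and the properties of the algorithms that hold in every environment.

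\paragraph{Freedman's inequality \citep{F75}.}
Let $Y$ be a martingale that starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance at most $V$. Then $\P(\max_n|Y_n|\ge x)\le2\exp(-x^2/(2V+2bx))$.

\paragraph{The Kiefer--Wolfowitz theorem \citep{KW60}.}
If finitely many vectors $u_a$ span $\R^d$, there are weights $w_a\ge0$ with $\sum_aw_a=d$ such that $\|u_a\|_{W^{-1}}\le1$ for all $a$, where $W=\sum_aw_au_au_a^\top$.

Given $z\in\A$ and numbers $\sigma_a>0$ for $a\ne z$, apply this to $u_a=(a-z)/\sigma_a$. The weights $\xi_a=w_a/\sigma_a^2$, with $\xi_z=0$, satisfy
\begin{equation}\label{eq:kw}
\|a-z\|_{M_z(\xi)^{-1}}\le\sigma_a\quad\text{for all }a\ne z,\qquad\sum_{a\ne z}\xi_a\sigma_a^2=d.
\end{equation}
Taking $z=a_*$ and $\sigma_a=\Delta_a+\eps$ gives the upper bound in \eq{eq:cbounds}. For the lower bound, any $\xi$ feasible in \eq{eq:c} satisfies
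\[
d=\sum_a\xi_a\|a-a_*\|^2_{M_{a_*}(\xi)^{-1}}\le(2+\eps)\sum_a\xi_a(\Delta_a+\eps).
\]

\begin{Lem}\label{lem:feasible}
Suppose that $z\in\A$, $\eps>0$ and $\xi\ge0$ satisfy $\sum_a\xi_a\le1/2$, $g_n(z)+\sum_a\xi_ag_n(a)\le\eps$, and
\[
\|a-z\|_{M_z(\xi)^{-1}}\le\sqrt{vn/2}\,\bigl(g_n(a)+\eps/2\bigr)\qquad\text{for all }a.
\]
Then $\eps_n\le\eps$.
\end{Lem}

\begin{proof}
Complete $\xi$ to a distribution $p$ by putting the remaining mass on $z$. Then
\begin{equation}\label{eq:cov}
\Sigma(p)=\tfrac12\sum_{a,b}p_ap_b(a-b)(a-b)^\top\succeq p_zM_z(p)\succeq\tfrac12M_z(\xi).
\end{equation}
Hence $\|a-z\|_p\le\sqrt{vn}\,(g_n(a)+\eps/2)$, and \eq{eq:design} follows from the triangle inequality.
\end{proof}

\begin{Lem}\label{lem:basic}
In every environment, $\eps_n\le4\sqrt{d/(vn)}\le1$, and $\|\bar p_n-a\|_{p_n}\le\sqrt{vn}\,(g_n(a)+2\eps_n)$ for all $a$. For every $u\in\R^d$,
\[
\E[\hat\theta_n\mid\F_n]=\theta_n,\qquad\E[\agp{\hat\theta_n,u}^2\mid\F_n]\le\|u\|_{p_n}^2,\qquad|\agp{\hat\theta_n,u}|\le5\sqrt{vn}\,\|u\|_{p_n}.
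\]
\end{Lem}

\begin{proof}
Let $\eps=4\sqrt{d/(vn)}$, which is at most $1$ since $n\ge n_0$. Choose $z$ with $g_n(z)=0$, and apply \eq{eq:kw} with $\sigma_a=\sqrt{vn/2}\,(g_n(a)+\eps/2)$. Then $\sum_a\xi_a(g_n(a)+\eps/2)^2=\eps^2/8$. This gives $\sum_a\xi_a\le1/2$ and $\sum_a\xi_ag_n(a)\le\eps/4$, so Lemma~\ref{lem:feasible} applies.

The bound on $\|\bar p_n-a\|_{p_n}$ follows by averaging \eq{eq:design} over $b\sim p_n$. Unbiasedness follows from $\E[(A_n-\bar p_n)\ell_n\mid\F_n]=\Sigma(p_n)\theta_n$, and the second-moment bound follows from $\ell_n^2\le1$. Finally, \eq{eq:design} gives $\|a-b\|_{p_n}\le5\sqrt{vn}$ for all $a,b$. Thus $\|A_n-\bar p_n\|_{p_n}\le5\sqrt{vn}$, and the last bound is the Cauchy--Schwarz inequality.
\end{proof}

The next lemma is the bound of \citet{BCK12}. We include the proof to cover intercepts and noise.

\begin{Lem}[Fallback]\label{lem:fallback}
There is a policy with $\Reg_T\le C\sqrt{dT\log N}$ for all $T$ in every environment.
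\end{Lem}

\begin{proof}
Eqs.~\eqref{eq:kw} and~\eqref{eq:cov} with $\sigma_a=\sqrt{2d}$ give a distribution $\pi$ with $\|a-b\|_\pi\le4\sqrt d$ for all $a,b$. Restart in phases of lengths $m=1,2,4,\ldots$. In a phase, set $\eta=\sqrt{\log N/(dm)}$ and $\gamma=16d\eta$. If $\gamma>1/2$, play a fixed action, at cost at most $2m\le64\sqrt{dm\log N}$.

Otherwise play $p_t=(1-\gamma)q_t+\gamma\pi$, where $q_{t,a}\propto\exp(-\eta\sum_{s<t}y_s(a))$. Here $y_t(a)=\agp{\hat\theta_t,a-\bar p_t}$, with the estimator of Algorithm~\ref{alg:core}. Since $\Sigma(p_t)\succeq\gamma\Sigma(\pi)$, we have $|y_t(a)|\le16d/\gamma=1/\eta$. Under this condition, exponential weights satisfies
\[
\sum_t\bigl(\agp{q_t,y_t}-y_t(a)\bigr)\le\frac{\log N}\eta+\eta\sum_t\agp{q_t,y_t^2}.
\]
The conditional mean of $\agp{q_t,y_t^2}$ is at most $2\sum_ap_{t,a}\|a-\bar p_t\|_{p_t}^2=2d$. So the pseudo-regret in any initial part of the phase is at most $\log N/\eta+2\eta dm+2\gamma m=35\sqrt{dm\log N}$. Sum over the phases.
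\end{proof}

\section{The Cost of a Coarser Accuracy}\label{app:mono}

To prove Lemma~\ref{lem:mono}, we delete from a design the actions whose price has risen too much, and then repair it. The next lemma shows that the weight needed for the repair depends only on the effective dimension of the deleted part.

\begin{Lem}\label{lem:repair}
Let $\Sigma_0,\Sigma_1\succeq0$ and $\Sigma=\Sigma_0+\Sigma_1\succ0$. Suppose that finitely many vectors $u_a$ span $\R^d$ and satisfy $\|u_a\|_{\Sigma^{-1}}\le1$. Then there are weights $w_a\ge0$ such that, with $W=\sum_aw_au_au_a^\top$,
\[
\|u_a\|_{(2\Sigma_1+W)^{-1}}\le1\quad\text{for all }a,\qquad\sum_aw_a\le2\tr(\Sigma^{-1}\Sigma_0).
\]
\end{Lem}

\begin{proof}
Let $w\ge0$ maximize $\log\det(2\Sigma_1+W)-\sum_aw_a$. A maximizer exists because the objective is finite somewhere and tends to $-\infty$ as $w$ grows. Put $P=2\Sigma_1+W$. The first-order conditions give $\|u_a\|_{P^{-1}}\le1$, with equality when $w_a>0$. Hence $\sum_aw_a=\tr(P^{-1}W)$.

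Let $Q=P+2\Sigma_0$. Then $Q\succeq2\Sigma$, $P^{-1}-Q^{-1}\succeq0$ and $W\preceq P$. Therefore
\begin{align*}
\sum_aw_a&\le\tr(Q^{-1}W)+\tr\bigl((P^{-1}-Q^{-1})P\bigr)\\
&=\tr(Q^{-1}W)+2\tr(Q^{-1}\Sigma_0)\le\tfrac12\sum_aw_a+\tr(\Sigma^{-1}\Sigma_0).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
We may assume that $h:=\eps'-\eps>0$ and $c(\eps)<\infty$. Let $\xi$ be feasible for $c(\eps)$, and write $\sigma_a=\Delta_a+\eps$. Split $\Sigma=M_{a_*}(\xi)$ into the contribution $\Sigma_0$ of the actions with $\sigma_a<h$ and the remainder $\Sigma_1$. Feasibility gives
\[
\tr(\Sigma^{-1}\Sigma_0)=\sum_{\sigma_a<h}\xi_a\|a-a_*\|_{\Sigma^{-1}}^2\le h\sum_{\sigma_a<h}\xi_a\sigma_a.
\]
Apply Lemma~\ref{lem:repair} to $u_a=(a-a_*)/(\sigma_a+h)$. The weights
\[
\xi'_a=2\xi_a\mathbf 1\{\sigma_a\ge h\}+\frac{w_a}{(\sigma_a+h)^2}
\]
are feasible for $c(\eps')$, and their cost is
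\[
\sum_a\xi'_a(\sigma_a+h)\le4\sum_{\sigma_a\ge h}\xi_a\sigma_a+\frac1h\sum_aw_a\le4\sum_a\xi_a\sigma_a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the bound in Remark~\ref{rem:intercept}]
The constant $c_{\rm lin}$ is the infimum of $\sum_a\xi_a\Delta_a$ subject to $\|a\|^2_{M_0(\xi)^{-1}}\le\Delta_a^2/2$ for $a\ne a_*$. For such $\xi$ and every $h\perp a_*$,
\[
\agp{h,a-a_*}^2\le\tfrac12\Delta_a^2\,h^\top M_{a_*}(\xi)h.
\]
Let $\Sigma_1=M_{a_*}(\xi)$ and $\Sigma_0=\lambda a_*a_*^\top$. For large $\lambda$, the matrix $\Sigma=\Sigma_0+\Sigma_1$ is therefore positive definite and satisfies $\|a-a_*\|_{\Sigma^{-1}}\le\Delta_a$. Since $\Sigma_0$ has rank at most one, $\tr(\Sigma^{-1}\Sigma_0)\le1$. Apply Lemma~\ref{lem:repair} to $u_a=(a-a_*)/\Delta_a$ for $a\ne a_*$. The weights $2\xi_a+w_a/\Delta_a^2$ are feasible for $c^*$, with cost at most $2\sum_a\xi_a\Delta_a+2/\Delta$.
\end{proof}

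\section{Local Estimates}\label{app:local}

\subsection{Proof of Lemma~\ref{lem:good}}

We have $D_n(a_*)=-\min_aZ_n(a)\in[0,w]$ and $D_n(a)=Z_n(a)+D_n(a_*)$. Together with \eq{eq:good} and $\Delta_a\le2$, this gives
\begin{equation}\label{eq:compare}
\Delta_a\le L\bigl(g_n(a)+w\bigr),\qquad g_n(a)\le Z_n(a)+w\le L(\Delta_a+w).
\end{equation}
Let $\xi^0$ attain $c(w)$, and put $\xi=2L^2\xi^0/(vn)$. By \eq{eq:e},
\[
\sum_a\xi_a(\Delta_a+w)\le16L^2e_n=16w/L.
\]
Thus $\sum_a\xi_a\le16/L\le1/2$. By \eq{eq:compare}, we also have $g_n(a_*)+\sum_a\xi_ag_n(a)\le17w$ and
\[
\|a-a_*\|_{M_{a_*}(\xi)^{-1}}\le\sqrt{vn/2}\;\frac{\Delta_a+w}L\le\sqrt{vn/2}\,\bigl(g_n(a)+2w\bigr).
\]
Lemma~\ref{lem:feasible} with $z=a_*$ now gives $\eps_n\le17w$.

By Eqs.~\eqref{eq:design} and~\eqref{eq:compare}, $r_n\le L(\eps_n+w)\le18Lw$, and
\[
\|a-a_*\|_{p_n}\le\sqrt{vn}\,\bigl(g_n(a)+g_n(a_*)+\eps_n\bigr)\le\sqrt{vn}\,\bigl(Z_n(a)+19w\bigr).
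\]
Finally, Lemma~\ref{lem:basic} gives $\|\bar p_n-a_*\|_{p_n}\le\sqrt{vn}\,(w+34w)$. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}

Condition on $\F_s$ and put $w=L^3e_s$. For $s\le n\le32s$, define
\[
V_n(a):=s^2\bigl(Z_s(a)+2w\bigr)+(n^2-s^2)\Delta_a,\qquad E_n(a):=\sum_{j=s}^{n-1}(2j+1)\agp{\hat\theta_j-\theta,a-a_*}.
\]
The sequence $V_n(a)$ is $\F_s$-measurable, nondecreasing in $n$, and at least $s^2w$. The update of $S_n$ gives
\begin{equation}\label{eq:VE}
n^2Z_n(a)+2s^2w=V_n(a)+E_n(a).
\end{equation}

\paragraph{Small relative errors give good times.}
Suppose that $|E_n(a)|\le V_n(a)/2$ for all $a$, and write $\beta=s/n$. Since $se_s\le ne_n$, we have $\beta^2w\le\beta L^3e_n$. Inserting \eq{eq:good} at time $s$ into \eq{eq:VE} gives
\[
\frac12\Bigl(\frac{\beta^2}L+1-\beta^2\Bigr)\Delta_a-3\beta L^3e_n\le Z_n(a)\le\frac32\bigl(\beta^2L+1-\beta^2\bigr)\Delta_a+3\beta L^3e_n.
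\]
Hence $n$ is $2L$-good. If $\beta=1/32$, the same bounds and $L\ge32$ show that $n$ is $L/2$-good.

\paragraph{The stopping time.}
Define the normalized errors
\[
Y_n(a):=\sum_{j=s}^{n-1}\frac{E_{j+1}(a)-E_j(a)}{V_j(a)}.
\]
Since $V_j(a)$ is positive and nondecreasing, summation by parts gives
\begin{equation}\label{eq:abel}
|E_n(a)|\le2V_n(a)\max_{s\le j\le n}|Y_j(a)|.
\end{equation}
Let $\tau$ be the first $n\le32s$ with $\max_a|Y_n(a)|>1/8$. If there is none, set $\tau=32s$ and declare success. By \eq{eq:abel} and the preceding paragraph, claim (2) holds, and every $j\in[s,\tau)$ is $2L$-good.

\paragraph{The increments.}
For $s\le j<\tau$, Lemma~\ref{lem:good} gives
\[
j^2\|a-a_*\|_{p_j}\le\sqrt{vj}\,\bigl(j^2Z_j(a)+152j^2L^3e_j\bigr)\le C\sqrt{vj}\;V_j(a).
\]
Here we used $j^2Z_j(a)\le\frac32V_j(a)$ and $j^2L^3e_j\le2^{10}s^2w\le2^{10}V_j(a)$. The constants in this proof do not depend on $C_0$.

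Split $Y(a)$, stopped at $\tau$, according to $\hat\theta_j-\theta=(\hat\theta_j-\theta_j)+(\theta_j-\theta)$. Since $se_s\ge\kappa$, the second part has total variation at most
\[
\frac{64s\kappa}{s^2w}\le\frac{64}{L^3}\le\frac1{16}.
\]
The first part is a martingale. By Lemma~\ref{lem:basic}, its increment at time $j$ is bounded by
\[
\frac{(2j+1)\cdot10\sqrt{vj}\,\|a-a_*\|_{p_j}}{V_j(a)}\le Cv,
\]
and its conditional variance is at most $(2j+1)^2\|a-a_*\|_{p_j}^2/V_j(a)^2\le Cv/j$. The total conditional variance over $[s,32s]$ is at most $Cv$.

For large $C_0$, the martingale increments are at most $1/16$. Then $|Y_\tau(a)|\le1/4$ even on failure. By \eq{eq:abel}, $\tau$ is also $2L$-good, which proves claim (1). Failure requires one of the $N$ martingales to exceed $1/16$ in absolute value. By Freedman's inequality, this has probability at most
\[
2N\exp\bigl(-1/(Cv)\bigr)=2N^{1-C_0/C}\le2^{-22}
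\]
for large $C_0$. This proves claim (3) and fixes $C_0$. \qed

\section{Proof of the Global Estimate}\label{app:global}

We prove Lemma~\ref{lem:moment}. Apply Lemma~\ref{lem:stage} repeatedly, starting each stage where the previous one ends. A stage has a level $j\ge0$ and uses $L=2^{5+j}$. The first stage starts at $n_0$ with level $0$. The next level is $j+1$ after a failure and $\max\{j-1,0\}$ after a success. By Lemma~\ref{lem:stage}, each stage starts at a time that is good for its value of $L$.

An \emph{excursion} consists of a stage of level $0$ and all later stages before the next one of level $0$. If an excursion has at least $k$ stages, then at least half of its first $k-1$ stages failed. By a union bound over the set of failed stages, the conditional probability of this event, given the start of the excursion, is at most
\[
2^{k-1}\bigl(2^{-22}\bigr)^{(k-1)/2}=2^{-10(k-1)}.
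\]
Suppose that an excursion has $\nu$ stages and starts at time $s$. Then all its times are $2^{5+\nu}$-good, and it ends by time $32^\nu s$. Its last stage is a success, so it ends no earlier than $32s$.

Consequently, at most one excursion starts in each interval $I_i=[32^in_0,32^{i+1}n_0)$. Let $\nu_i$ be its number of stages, with $\nu_i=0$ if there is none. An excursion that starts in $I_{i-h}$ can meet $I_i$ only if $\nu_{i-h}\ge\max\{h,1\}$. Therefore
\[
\E\max_{n\in I_i}L_n^8\le\sum_{h=0}^i\ \sum_{k\ge\max\{h,1\}}2^{8(5+k)}\,\P(\nu_{i-h}=k)\le2^{50}\sum_{k\ge1}(k+1)4^{-k}\le C.
\]
A window $[m,2m]$ meets at most two of the intervals $I_i$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The divergence between laws on $\{-1,1\}$ with means $x$ and $y$ is at most $(x-y)^2/(1-y^2)$. Let $P_\mu$ be the law of the first $T$ rounds in a binary instance $\mu$, and let $\xi_a$ be the expected number of plays of $a$ under $P_\mu$. By the chain rule,
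\begin{equation}\label{eq:kl}
\KL(P_\mu\,\|\,P_{\mu'})\le2\sum_a\xi_a\bigl(\mu(a)-\mu'(a)\bigr)^2\qquad\text{whenever }|\mu'|\le2/3.
\end{equation}
We also use three standard inequalities \citep[see][]{LS20,YB99}:
\begin{itemize}
\item Pinsker: $\KL(P\|Q)\ge2(P(E)-Q(E))^2$.
\item Bretagnolle--Huber: $P(E)+Q(E^c)\ge\frac12e^{-\KL(P\|Q)}$.
\item Fano: if $N$ laws all have divergence at most $I$ to one common law, then every test between them has average error at least $1-(I+\log2)/\log N$.
\end{itemize}

\paragraph{Part (1).}
Let $h$ minimize $h^\top M_{a_*}(\xi)h$ subject to $\max_{a\ne a_*}|\agp{h,a-a_*}|/\Delta_a=1$, and call the minimum $\lambda$. If $\lambda>0$, then $\xi/\lambda$ is feasible for $c^*$. So in all cases $\lambda\le\Reg_T/c^*$. Choose the sign of $h$ so that $\agp{h,a-a_*}=\Delta_a$ for some $a\ne a_*$, and let
\[
\mu'(b)=\mu(b)-2\agp{h,b-a_*}.
\]
Then $|\mu'|\le5/8$, and $a_*$ has gap at least $\Delta$ under $\mu'$. By \eq{eq:kl}, the divergence is at most $8\Reg_T/c^*$. Apply the Bretagnolle--Huber inequality to the event that $a_*$ is played at most $T/2$ times. The regrets under $\mu$ and $\mu'$ sum to at least $\frac14T\Delta\exp(-8\Reg_T/c^*)$. Both are $\mathcal O(\sqrt T)$, so $\liminf_T\Reg_T/\log T\ge c^*/16$. The claim follows from $\Reg_T=\sum_{t\le T}\Sim_t$.

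\paragraph{Part (2).}
Let $\A$ be a maximal $r$-separated subset of the unit sphere, for a small universal $r>0$. Its affine hull is $\R^d$, and a comparison of volumes gives $4d\le\log N\le Cd$. For $z\in\A$, consider the mean $\agp{\theta_z,a}$ with $\theta_z=-z/4$. The optimal action is $z$, and all other gaps are at least $r^2/8$. Thus $c^*\le8d/r^2$ by \eq{eq:cbounds}.

Take $T=t=d^2$, and write $P_\theta$ for the law under the mean $\agp{\theta,a}$. Let $\bar P$ be the mixture of $P_\theta$ over $\theta$ uniform in the ball of radius $1/2$. If $h$ is uniform in the ball of radius $1/4$, then $\bar P\ge2^{-d}\,\E_hP_{\theta_z+h}$, and $\E_h\agp{h,a}^2\le1/(16d)$ for every $a\in\A$. Convexity and \eq{eq:kl} give
\[
\KL(P_{\theta_z}\|\bar P)\le d\log2+\E_h\KL(P_{\theta_z}\|P_{\theta_z+h})\le d\log2+\frac t{8d}\le d.
\]
By Fano's inequality, $P_{\theta_z}(A_t\ne z)\ge1/2$ for some $z$. On that instance $\Sim_t\ge r^2/16$, whereas $c^*\log N/t\le C$.

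\paragraph{Part (3).}
Use the instances in \eq{eq:example} with $x=\pm\eta$, where $0<\eta\le1/8$. The optimal action is $(\mp\delta,0)$, the other nearby action has gap $2\delta\eta$, and the gaps of $f_\pm:=(\pm1,1)$ lie in $[1/8,1/2]$. Put weight $\eta^{-2}$ on each of $f_\pm$. The vectors $f_\pm-a_*$ form a basis, so each has norm $\eta$ in \eq{eq:c}, and $(2\delta,0)=\delta(f_+-f_-)$ has norm $\sqrt2\,\delta\eta$. These weights are feasible, and hence $c^*\le\eta^{-2}$ for every $0<\delta\le1$.

Now choose $\delta=\eta/(100\Lambda)$ and $T=\lceil400\Lambda^2/\eta^4\rceil$. The assumed bound gives $\Sim_T\le\delta\eta/4$ for both signs of $x$. So in both instances, $A_T$ is optimal with probability at least $7/8$.

Under $\mu^0$, whose gaps are $0,0,\frac14,\frac14$, one of the two nearby actions has probability at most $1/2$ in round $T$. Let $m$ be the expected total number of plays of $f_\pm$ under $\mu^0$. Pinsker's inequality and \eq{eq:kl} give
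\[
2\Bigl(\frac38\Bigr)^2\le2\eta^2(T\delta^2+m)\le\frac1{10}+2\eta^2m.
\]
Hence $\Reg_T=m/4\ge1/(50\eta^2)\ge\sqrt T/(C\Lambda)$ under $\mu^0$. Letting $\eta\to0$ makes $T$ arbitrarily large. \qed

\end{document}
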